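# Unfolding the Long Run Network: Identification of Random VAR Networks from the Long Run Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The long run concentration matrix of a VAR blends a directed Granger network with an undirected network of contemporaneous partial correlations. We ask when the two can be separated again. Let them be independent Erdős–Rényi graphs on $n$ vertices, with edge probabilities $g$ and $q$ of the same order. Between the sharp thresholds $n(g+q)=\log n+\log\log n$ and $2g+q=1$, with high probability and for almost all coefficients, the true model is the unique sparsest fit to the long run covariance, up to the scale and order of its equations. A spectral radius restriction, met by every stable VAR with nonnegative coefficients, fixes the order. Under that restriction, and for mean degrees between $(1+\varepsilon)\log n$ and a small power of $n$, a polynomial time algorithm recovers both networks from a sufficiently accurate estimate of the long run concentration matrix.

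Keywords: Networks, VAR, Long Run Covariance, Identification, Temporal Aggregation

## 1 Introduction

Graphs have become a standard way of describing dependence in large panels of time series. Barigozzi and Brownlees (2016) attach three of them to a sparse vector autoregression (VAR). The Granger network records the nonzero autoregressive coefficients. The contemporaneous network records the nonzero entries of the innovation concentration matrix $C$. The long run network records those of $K=B'CB$, where $B$ is the autoregressive polynomial evaluated at one. The third network is meant as a summary of the other two.

In this paper we ask how much the summary loses. There is reason to expect a large loss, since $K$ does not change when time is reversed. The question also matters in practice. When a process is summed over longer and longer intervals, its normalized sums approach Gaussian white noise with covariance $K^{-1}$. In this limit, $K$ is all that the data reveal.

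We study independent Erdős–Rényi networks of comparable density, the graph model used in the simulations of Barigozzi and Brownlees. For generic coefficients there are asymptotically only two obstacles to recovering the model as the sparsest factorization of $K$, up to the scale and order of its equations. In very sparse systems, a Granger link and a contemporaneous link can be exchanged for each other. This obstacle disappears when the *sum* of the two mean degrees passes $\log n+\log\log n$, and we find the limiting probability of identification in the critical window. The other obstacle is having more edges than there are pairs of series. Identification holds until this count is nearly reached, even though the long run network may by then be complete.

We also introduce an algorithm, called `unfold`, for mean degrees between $(1+\varepsilon)\log n$ and a small power of $n$. It needs a bound on feedback, does not need generic coefficients, and tolerates estimation error. It gives a finite sample guarantee for Gaussian panels observed only through sums over long intervals.

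Three lines of research are close to ours.

The first concerns aggregation, which is known to turn lagged dependence into instantaneous dependence (Breitung and Swanson, 2002). Gong et al. (2017) obtain identification from aggregated data by assuming independent non-Gaussian shocks.

The second treats the case of diagonal $C$. Pernice and Rotter (2013) propose searching numerically for a sparse factor of the inverse zero frequency spectrum. Ghassami et al. (2020) characterize which directed graphs generate the same Gaussian laws. Ng et al. (2023) prove uniqueness of the sparsest factor, under a condition on supports, among matrices that can be permuted to triangular form. Abrahamsen and Rigollet (2018) recover a random factor whose density is at most about the inverse square root of the number of sources, and raise the question of constant densities.

The third concerns the chain graphs of Andersson, Madigan and Perlman (2001), which allow sparse nondiagonal $C$ but exclude cycles that follow lines and at least one arrow. There, Peña (2018) assumes equal error variances. Zhao, Zhang and Wang (2024) assume that $K-C$ has low rank, and obtain local identification and, under an incoherence condition, consistent recovery.

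Our results allow feedback, correlated innovations, unknown unequal variances and several edges on one pair of vertices. The identification result puts no restriction on the competing factorization other than its number of nonzero entries. We know of no earlier identification threshold for this model.

Section 2 sets out the model, the identification problem and the algorithm. Section 3 states the results and Section 4 concludes. All proofs are in the appendices.

## 2 Methodology

### 2.1 Model

Consider a stable $n$-dimensional VAR
$$y_t=\sum_{h=1}^pA_hy_{t-h}+\epsilon_t,\qquad \epsilon_t\sim i.i.d.(0,C^{-1}),$$
with $C$ positive definite. Put $\bar A=\sum_hA_h$ and $B=I-\bar A$. The long run covariance $\Sigma_L=\sum_{h\in\mathbb Z}\mathsf E[y_ty_{t-h}']$ has inverse
$$K=B'CB. \tag{1}$$

For $j\ne k$, we draw an *arrow* $j\to k$ when $B_{kj}\neq0$, and call $j$ a parent of $k$ and $k$ a child of $j$. The arrows form the Granger network. This agrees with the usual definition unless coefficients at different lags cancel exactly.

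For $k\neq l$, we draw a *line* $k-l$ when $C_{kl}\ne0$, and call $k$ and $l$ neighbours. The lines form the contemporaneous network. We write $\mathcal N$ for the mixed graph of arrows and lines on $\mathcal V=\{1,\dots,n\}$. The *family* $F_k$ consists of $k$ and its parents.

### 2.2 Identification

A *factorization* of $K$ is a pair of real $n\times n$ matrices $(\tilde B,\tilde C)$ with $\tilde B'\tilde C\tilde B=K$. Every invertible $\tilde B$ occurs in one, so identification has to come from sparsity. The *size* $s(\tilde B,\tilde C)$ is the number of nonzero entries of $\tilde B$ plus the number of nonzero entries of $\tilde C$ above the diagonal. When $\tilde B$ has nonzero diagonal, this is $n$ plus the number of edges.

**Definition 1.** The graph $\mathcal N$ is *long run identified* if the following holds for Lebesgue almost every $(B,C)$ with graph $\mathcal N$ and $C$ positive definite. In every factorization of $B'CB$ of size at most $s(B,C)$, the matrix $\tilde B$ is obtained from $B$ by rescaling and reordering rows.

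Two obstacles are easy to see. First, if $\mathcal N$ has more than $n(n-1)/2$ edges, the white noise model $(I,K)$ is strictly smaller than the true one.

For the second, call an ordered pair $(k,l)$ *exchangeable* if:

- $k$ has no parents;
- $l$ has no neighbour except possibly $k$;
- at least one of $k\to l$ and $k-l$ is present.

For such a pair put $\Gamma=I+te_le_k'$, where $e_k$ is the $k$-th unit vector. The factorization $(\Gamma^{-1}B,\Gamma'C\Gamma)$ has
$$\tilde B_{lk}=B_{lk}-tB_{kk},\qquad \tilde C_{kl}=\tilde C_{lk}=C_{kl}+tC_{ll}, \tag{2}$$
and no other entry changes except $C_{kk}$. A suitable $t\neq0$ removes one edge and creates at most one. Hence a graph with an exchangeable pair is not long run identified.

### 2.3 The `unfold` algorithm

The inputs are a symmetric estimate $\hat K$ and a threshold $\delta\ge0$. Let $\mathcal H$ be the graph that joins $i\ne j$ when $|\hat K_{ij}|>\delta$. For $\hat K=K$ and $\delta=0$, this is the long run network.

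A *witness* of a set $Z$ is a vertex joined in $\mathcal H$ to every element of $Z$. The set is *crowded* if its number of witnesses exceeds the square root of the largest degree of $\mathcal H$.

1. For each crowded triple $Z$, form $F=Z\cup\{z:Z\cup\{z\}\text{ is crowded}\}$. Discard repetitions.
2. In each $F$ fix an element $z_0$. For $z\in F$, let $\ell_F(z)$ be the median of $\log|\hat K_{zi}/\hat K_{z_0i}|$ over the witnesses $i$ of $F$.
3. Choose distinct representatives $k_F\in F$ that maximize $\sum_F\ell_F(k_F)$. Draw arrows to $k_F$ from the other elements of $F$.
4. For $F\neq F'$, draw the line $k_F-k_{F'}$ if more than half of the pairs in $F\times F'$ are edges of $\mathcal H$.

Step 3 is a linear assignment problem, so the running time is polynomial. The witness test adapts the overlapping clustering test of Arora, Ge and Moitra (2014). Ordering the equations by an assignment follows Shimizu et al. (2006).

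## 3 Theory

Fix $\varepsilon\in(0,1)$. The edge probabilities may depend on $n$, and limits are taken as $n\to\infty$.

**Assumption 1.** Each possible arrow is present with probability $g$ and each possible line with probability $q$, all independently. Moreover $\varepsilon\le g/q\le1/\varepsilon$ and $d:=n(g+q)\ge1$.

**Proposition 1 (identification thresholds).** *Let Assumption 1 hold and put $x_n=d-\log n-\log\log n$.*

*(a) If $2g+q\le1-\varepsilon$, then*
$$\Pr(\mathcal N\text{ is long run identified})=\exp(-e^{-x_n})+o(1).$$

*(b) If $2g+q\ge1+\varepsilon$, this probability tends to zero.*

The lower threshold involves only $g+q$, so each network helps to identify the other. For instance, $ng=nq=0.6\log n$ is enough, although there are then many vertices without parents and many without neighbours.

In the simulation design of Barigozzi and Brownlees, each network has $n$ edges on average, so $d\to3$. That design lies below the threshold. By Lemma 9(c), an asymptotic fraction $e^{-3}$ of its arrows can each be replaced by a line through (2).

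Reordering the rows of $B$ corresponds to reversing feedback loops, an ambiguity familiar from Lacerda et al. (2008). A bound on feedback removes it. Write $\operatorname{spr}|\bar A|$ for the spectral radius of the entrywise absolute value of $\bar A$.

**Corollary 1.** *Let $\mathcal N$ be long run identified, let $(B,C)$ lie outside the null set of Definition 1, and let $\operatorname{spr}|\bar A|<1$. Consider another VAR, of any order, that satisfies this spectral condition, has the same long run covariance and has no more edges. Then the two VARs have the same Granger network, the same contemporaneous network, the same innovation partial correlations and the same long run multipliers $\bar A_{kj}/(1-\bar A_{kk})$, $j\ne k$.*

Every stable VAR with nonnegative coefficients satisfies the spectral condition. Indeed, the Perron root of $\sum_hA_hz^h$ is continuous on $[0,1]$, starts at zero and cannot equal one.

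We now turn to recovery. Let $b_{\min}$ be the smallest nonzero $|B_{kj}|$, and put
$$\gamma=b_{\min}^2\min_{k-l}|C_{kl}|.$$
We write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

**Proposition 2 (exact recovery).** *Let Assumption 1 hold, with $\min(ng,nq)\ge(1+\varepsilon)\log n$ and $d\le n^{1/25}$. With probability tending to one, $\mathcal N$ has the following property. For every $\theta\in(0,1)$ and every VAR with graph $\mathcal N$ and $\operatorname{spr}|\bar A|\le\theta$, the `unfold` algorithm returns $\mathcal N$ whenever*
$$\|\hat K-K\|_{\max}\le\delta\le(1-\theta)\gamma/10 .$$

Suppose finally that we observe only the block sums
$$\bar y_\tau=M^{-1/2}\sum_{t=(\tau-1)M+1}^{\tau M}y_t,\qquad \tau=1,\dots,T.$$
Let $\Lambda$ and $\Psi$ be known bounds with
$$\Lambda\ge\max_j\sum_i|K_{ij}|,\qquad \Psi\ge\max_{i,j}\sum_{h\in\mathbb Z}(1+|h|)\,|\mathsf E\,y_{it}y_{j,t-h}|.$$

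**Corollary 2.** *There is an absolute constant $c_0>0$ for which the following holds. Let $\mathcal N$ have the property in Proposition 2, and let the VAR be Gaussian with $\operatorname{spr}|\bar A|\le\theta<1$. If $T\ge\log n$ and*
$$\sqrt{\frac{\log n}T}+\frac1M\le\frac{c_0(1-\theta)\gamma}{\Psi\Lambda^2},$$
*then both networks can be recovered from the block sums in polynomial time, with probability at least $1-1/n$.*

When $\Psi\Lambda^2/((1-\theta)\gamma)$ is bounded by a power of $\log n$, a polylogarithmic number of sufficiently long blocks is enough. The guarantee does not deteriorate as $M$ grows.

## 4 Conclusions

For random networks of comparable density, generic coefficients and $\operatorname{spr}|\bar A|<1$, the long run covariance singles out both networks as the sparsest fit between two sharp thresholds. In a sparse part of that range they can be computed efficiently from heavily aggregated data.

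We have not treated networks of very different densities or the boundary $2g+q\to1$. We also have no efficient algorithm outside the range of Proposition 2. The guarantees concern large $n$, and we have not studied numerical performance.

## References

Abrahamsen, N. and Rigollet, P. (2018). Sparse Gaussian ICA. arXiv:1804.00408.

Améndola, C., Dettling, P., Drton, M., Onori, F. and Wu, J. (2020). Structure learning for cyclic linear causal models. *UAI*. arXiv:2006.05978.

Andersson, S. A., Madigan, D. and Perlman, M. D. (2001). Alternative Markov properties for chain graphs. *Scandinavian Journal of Statistics*, **28**, 33–85.

Arora, S., Ge, R. and Moitra, A. (2014). New algorithms for learning incoherent and overcomplete dictionaries. *COLT*.

Barigozzi, M. and Brownlees, C. (2016). NETS: Network estimation for time series. Working paper, version of March 9.

Breitung, J. and Swanson, N. R. (2002). Temporal aggregation and spurious instantaneous causality in multiple time series models. *Journal of Time Series Analysis*, **23**, 651–665.

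Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, **106**, 594–607.

Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, **33**, 1018–1037.

Ghassami, A., Yang, A., Kiyavash, N. and Zhang, K. (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*. arXiv:1910.12993.

Gong, M., Zhang, K., Schölkopf, B., Glymour, C. and Tao, D. (2017). Causal discovery from temporally aggregated time series. *UAI*.

Lacerda, G., Spirtes, P., Ramsey, J. and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI*.

Lang, S. (2002). *Algebra*, revised third edition. Springer.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, **28**, 1302–1338.

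Ng, I., Zheng, Y., Dong, X. and Zhang, K. (2023). On the identifiability of sparse ICA without assuming non-Gaussianity. *NeurIPS*. arXiv:2408.10353.

Peña, J. M. (2018). Identifiability of Gaussian structural equation models with dependent errors having equal variances. arXiv:1806.08156.

Pernice, V. and Rotter, S. (2013). Reconstruction of sparse connectivity in neural networks from spike train covariances. *Journal of Statistical Mechanics*, P03008.

Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, **7**, 2003–2030.

Zhao, R., Zhang, H. and Wang, J. (2024). Identifiability and consistent estimation for Gaussian chain graph models. *Journal of the American Statistical Association*, **119**. arXiv:2303.01031.

## A Technical appendix

The comparison of tangent spaces used below is modelled on tensor identifiability arguments (Chiantini and Ottaviani, 2012). Evaluating a Jacobian at a sparse special point is used by Améndola et al. (2020). The addition of one vertex at a time is analogous to Henneberg's construction in rigidity theory.

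### A.1 Preliminary definitions

The letters $c$ and $\kappa$ denote positive constants that depend only on $\varepsilon$ and may change between occurrences. "With high probability" means with probability tending to one.

**Algebra.** Put $u\circ v=uv'+vu'$. If $u\ne0$ and $u\circ v$ has rank at most one, then $v$ is a multiple of $u$. Write
$$b_k=B'e_k,\qquad w_k=B'Ce_k,\qquad S_j=\{k:j\in F_k\}.$$

For any factorization $(B,C)$, let $\mathcal B$ be the space of matrices that vanish wherever $B$ does. Let $\mathcal C$ be the space of symmetric matrices supported on the diagonal and the lines. The differential of (1) is
$$\Phi(Y,H)=Y'CB+B'CY+B'HB=\sum_kY_k\circ w_k+B'HB,\qquad Y_k=Y'e_k .$$
Put $\mathcal T=\Phi(\mathcal B\times\mathcal C)$. For every diagonal $D$,
$$\Phi(DB,-DC-CD)=0. \tag{A-1}$$
Since $\dim(\mathcal B\times\mathcal C)=s(B,C)+n$, we have $\dim\mathcal T\le s(B,C)$.

A tilde marks the same objects for a competing factorization. In particular, $\tilde F_i$ is the support of $\tilde b_i$. We call $(B,C)$ *generic* if its free entries are algebraically independent over $\mathbb Q$. Almost every pair is generic.

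**Graphs.** Walks, distances and cycles in $\mathcal N$ ignore directions. Two edges on the same pair of vertices form a cycle of length two. A cycle is *short* if its length is at most seven. A line is *free* if it lies on no short cycle. We often use the following parity fact: an edge traversed an odd number of times by a closed walk lies on a cycle made of edges of that walk.

A *route* from $i$ to $i'$ is an ordered pair $(k,l)$ with $i\in F_k$, $i'\in F_l$, and either $k=l$ or $k-l$. We view it as the walk $i\to k-l\leftarrow i'$, omitting steps between equal vertices. Then
$$K_{ii'}=\sum_{\text{routes }(k,l)}B_{ki}C_{kl}B_{li'}. \tag{A-2}$$
For $(Y,H)\in\mathcal B\times\mathcal C$, the entry $\Phi(Y,H)_{ii'}$ is a sum over the same routes. Free lines have the following property.

**(F)** If $k-l$ is free, then $F_k\cap F_l=\emptyset$, and $(k,l)$ is the only route from any $i\in F_k$ to any $i'\in F_l$.

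Indeed, a common element would give a closed walk of length at most three that uses the line once. So $(l,k)$ is not a route from $i$ to $i'$. Any other route avoids the line, and would give a closed walk of length at most six that uses it once.

### A.2 Conditions

Let $j\in V\subseteq\mathcal V$, and consider the graph induced on $V$ with generic weights. We say that $V$ is *$j$-regular* if $\Phi$ is injective on the pairs $(Y,H)$ such that:

- $Y$ is supported on the diagonal, the arrows and the whole of column $j$;
- $H\in\mathcal C$ has zero diagonal.

Injectivity is the nonvanishing of a polynomial minor, so it is enough to check it at one point of $\mathcal B\times\mathcal C$.

**Condition 1.**

(a) $\mathcal V$ is $j$-regular for every $j$.

(b) Every vertex has a parent that is not its child.

(c) $|F_k\cap F_l|+|S_i\cap S_j|\le|F_k|$ for all $k\ne l$ and $i\ne j$.

A vertex carries a *parent defect* if it has fewer than four parents, and a *neighbour defect* if it has fewer than four neighbours. One vertex may carry both, and these count as two defects.

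**Condition 2.**

(a) Every connected subgraph with at most 20 edges has at most one cycle.

(b) No defect lies within distance 10 of a short cycle.

(c) No ball of radius 10 contains three defects among which both types occur.

### A.3 Lemmas

**Lemma 1.** *Let $(B,C)$ be generic with $\dim\mathcal T=s(B,C)$. Every factorization of $K$ of size at most $s(B,C)$ has $\tilde{\mathcal T}=\mathcal T$.*

**Lemma 2.** *If $\operatorname{spr}|\bar A|\le\theta<1$, then $B_{kk}>0$ for all $k$. Moreover $\prod_k|B_{k\sigma(k)}|\le\theta^r\prod_kB_{kk}$ for every permutation $\sigma$ that moves $r\geq 1$ points.*

**Lemma 3.** *Condition 1 implies that $\mathcal N$ is long run identified.*

**Lemma 4.** *Suppose that every pair in $V$ carries at most one edge. Let $\Pi$ and $N$ be the parents and neighbours of $j$ in $V$. Suppose that the pairs in $\Pi$ with no edge form a connected graph on $\Pi$ that contains a triangle. Suppose also that each vertex of $N$ is nonadjacent to some vertex of $\Pi$. Then $V$ is $j$-regular.*

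**Lemma 5.** *Let $V$ be $j$-regular and $t\notin V$. Let $P$ and $N$ be the children and neighbours of $t$ in $V$, and let $F$ consist of $j$ and the parents of $t$ in $V$. Suppose there are injections*
$$\mu:P\cap N\to V\setminus(P\cup N),\qquad \nu:Q\cap F\to V\setminus(Q\cup F),$$
*where $Q=P\cup N\cup\mu(P\cap N)$, such that $\mu(k)$ is a neighbour of $k$ and $\nu(k)$ is a parent of $k$. Then $V\cup\{t\}$ is $j$-regular.*

**Lemma 6.** *Under Assumption 1, if $ng\ge\log^3n$ and $2g+q\le1-\varepsilon$, then Condition 1 holds with high probability.*

**Lemma 7.** *Suppose that Condition 2 holds, no pair is exchangeable and $(B,C)$ is generic. Let $\Phi(Y,H)=vv'$, with $(Y,H)\in\mathcal B\times\mathcal C$ and $v=B'x$. Then one of the following holds.*

*(i) $Y=DB$ for a diagonal $D$, and any two vertices in the support of $x$ are neighbours.*

*(ii) The support of $x$ is a triple $\{u,k,l\}$ with $u\to k-l$, where $u$ has no parents, $k$ and $l$ each have at least four parents, and none of the three lies on a short cycle.*

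**Lemma 8.** *Under Condition 2, $\mathcal N$ is long run identified if and only if no pair is exchangeable.*

**Lemma 9.** *Let Assumption 1 hold.*

*(a) If $d\le n^{1/25}$, Condition 2(a) holds with high probability.*

*(b) If $ng<\log^3n$ and $x_n\to x\in(-\infty,\infty]$, Condition 2 holds with high probability. The number of exchangeable pairs converges in law to a Poisson variable with mean $e^{-x}$.*

*(c) If $x_n\to-\infty$, the number of arrows from a vertex without parents to a vertex without neighbours is $(1+o_P(1))\,n^2ge^{-d}$, and $n^2ge^{-d}\to\infty$.*

For $z\ne z'$, let $\Omega(z,z')$ consist of $z$, $z'$, the vertices on paths of length at most six between them, and the vertices on cycles of length at most six within distance three of either.

**Lemma 10.** *Under Condition 2(a), $|\Omega(z,z')|\le24$, and the following hold.*

*(a) If $i$ is at distance at least two from $\Omega(z,z')$, any route from $z$ to $i$ and any route from $z'$ to $i$ are the same pair $(k,l)$.*

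*(b) If $k\neq l$, and $i\in F_k$ and $i'\in F_l$ lie outside $\Omega(k,l)$, the only possible route from $i$ to $i'$ is $(k,l)$.*

### A.4 Proofs of propositions

**Proof of Proposition 1.** (a) By passing to subsequences, it is enough to treat three cases.

- If $ng\ge\log^3n$, then $x_n\to\infty$, and Lemmas 3 and 6 apply.
- If $ng<\log^3n$ and $x_n\to x>-\infty$, Lemmas 8 and 9(b) give the limit $\exp(-e^{-x})$.
- If $x_n\to-\infty$, Lemma 9(c) gives an exchangeable pair with high probability, so the limit is zero.

(b) The expected number of edges is $(2g+q)n(n-1)/2$. By Chebyshev's inequality, the number of edges exceeds $n(n-1)/2$ with high probability. Then $s(I,K)<s(B,C)$, whereas rescaling and reordering rows preserves size. □

**Proof of Corollary 1.** The matrix $\tilde B$ is obtained from $B$ by rescaling and reordering rows. By Lemma 2, the identity is the unique permutation with the largest absolute product, both for $B$ and for $\tilde B$. So there is no reordering. Both diagonals are positive, hence $\tilde B=DB$ and $\tilde C=D^{-1}CD^{-1}$ with $D$ diagonal and positive. All the listed quantities are invariant under this change. □

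**Proof of Proposition 2.** By Lemma 9(a) and Chernoff bounds, the following hold with high probability: Condition 2(a) is satisfied, and every vertex has at least $cd$ parents, at least $cd$ neighbours and total degree at most $\kappa d$. Fix such a graph with $n$ large. At most two lines at any vertex are not free.

By (A-2), the endpoints of every edge of $\mathcal H$ are joined by a route. Conversely, two distinct vertices whose only route contains a line are joined in $\mathcal H$, because $\gamma>2\delta$.

It follows that degrees in $\mathcal H$ are at most $\kappa d^3$. Some vertex has at least $cd$ children, and by (F) its degree in $\mathcal H$ is at least $cd^3$. The cutoff for being crowded therefore has order $d^{3/2}$.

*Step 1.* Call $i$ a *clean* witness of $F_k$ if $i\in F_l$ for a free line $k-l$. By (F), there are at least $cd^2$ of these, and each is indeed a witness. So every subset of a family is crowded.

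Now let $|Z|\in\{3,4\}$. Only $O(d)$ vertices are within distance one of a set $\Omega(z,z')$ with $z,z'\in Z$. For any other witness $i$, Lemma 10(a) gives one pair $(k,l)$ that is a route to $i$ from all of $Z$. In particular, $Z\subseteq F_k$. Thus $Z$ is crowded exactly when it lies in a family.

Two families $F_k$ and $F_l$ share at most two vertices, since three would give three paths of length at most two from $k$ to $l$. So a crowded triple lies in exactly one family, and Step 1 returns $F_1,\dots,F_n$.

*Step 2.* The preceding argument, applied to a triple in $F_k$, shows that all but $O(d)$ witnesses of $F_k$ are clean. The clean witnesses are thus a majority. For a clean witness $i\in F_l$ and $z\in F_k$, we have $K_{zi}=B_{kz}C_{kl}B_{li}$ and
$$\big|\log|\hat K_{zi}/K_{zi}|\big|\le-\log\Big(1-\frac{1-\theta}{10}\Big)\le\frac{1-\theta}9.$$
Hence $\ell_{F_k}(z)$ is within $2(1-\theta)/9$ of $\log|B_{kz}/B_{kz_0}|$.

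*Step 3.* By Lemma 2, an assignment that mislabels $r$ families lowers the exact objective by at least $r\log(1/\theta)\ge r(1-\theta)$. Estimation error changes this difference by at most $4r(1-\theta)/9$. So the correct assignment is the unique maximizer.

*Step 4.* By Lemma 10(b), all but $O(d)$ of the at least $cd^2$ pairs in $F_k\times F_l$ are edges of $\mathcal H$ if $k-l$ is a line. If it is not a line, all but $O(d)$ are non-edges. The majority rule is therefore correct. □

**Proof of Corollary 2.** Let $\hat\Sigma=T^{-1}\sum_\tau\bar y_\tau\bar y_\tau'$. Its mean is $\sum_{|h|<M}(1-|h|/M)\mathsf E[y_ty_{t-h}']$, which is within $\Psi/M$ of $\Sigma_L$ entrywise.

The map from observations to block sums has orthonormal rows. Hence the Gaussian vector $\xi=(\bar y_{i\tau}\pm\bar y_{j\tau})_{\tau\le T}$ has covariance of norm at most $4\Psi$. By Lemma 1 of Laurent and Massart (2000),
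$$\Pr\Big(\big|\|\xi\|^2-\mathsf E\|\xi\|^2\big|>8\Psi(\sqrt{Tu}+u)\Big)\le2e^{-u}.$$
Take $u=5\log n$. Polarization and a union bound give, with probability at least $1-1/n$,
$$\|\hat\Sigma-\Sigma_L\|_{\max}\le\eta:=\kappa_0\Psi\Big(\sqrt{\tfrac{\log n}T}+\tfrac1M\Big),$$
where $\kappa_0$ is an absolute constant.

Following Cai, Liu and Luo (2011), minimize the $\ell_1$ norm of each column of $X$ subject to $\|\hat\Sigma X-I\|_{\max}\le\Lambda\eta$. The matrix $K$ is feasible, so the columns of $X$ have $\ell_1$ norm at most $\Lambda$. From $X-K=K(\Sigma_LX-I)$ we get $\|X-K\|_{\max}\le2\Lambda^2\eta$. Apply Proposition 2 with $\hat K=(X+X')/2$ and $\delta=2\Lambda^2\eta$. □

## B Proofs of complementary results

**Proof of Lemma 1.** Differentiation with respect to a free entry of $(B,C)$ is a derivation of the field generated by those entries. In characteristic zero, it extends to a derivation $\partial$ of $\mathbb R$ (Lang, 2002, Chapter VIII, §5). Applying $\partial$ to $K=\tilde B'\tilde C\tilde B$ gives
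$$\partial K=\tilde\Phi(\partial\tilde B,\partial\tilde C).$$
Zero entries have zero derivative, so $\partial K\in\tilde{\mathcal T}$. The matrices $\partial K$ span $\mathcal T$, and therefore $\mathcal T\subseteq\tilde{\mathcal T}$. Equality follows from $\dim\tilde{\mathcal T}\le s(\tilde B,\tilde C)\le\dim\mathcal T$. □

**Proof of Lemma 2.** We have $|\bar A_{kk}|\le\theta$, so $B_{kk}>0$. For $\theta'\in(\theta,1)$, the vector $u=(\theta'I-|\bar A|)^{-1}\mathbf 1$ is positive and satisfies $|\bar A|u\le\theta'u$. Thus, for $j\ne k$,
$$|B_{kj}|u_j\le(\theta'-|\bar A_{kk}|)u_k\le\theta'B_{kk}u_k.$$
Multiply over the points moved by $\sigma$ and let $\theta'\downarrow\theta$. □

**Proof of Lemma 3.** Let $(B,C)$ be generic. By (A-1), every element of $\mathcal T$ has a representation in which $H$ has zero diagonal. Condition 1(a) then gives $\dim\mathcal T=s(B,C)$. Since $e_j\circ B'Ca=\Phi(ae_j',0)$, it also gives
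$$e_j\circ B'Ca\in\mathcal T\quad\Longrightarrow\quad\operatorname{supp}a\subseteq S_j. \tag{B-1}$$

Next, $e_je_j'\notin\mathcal T$. By (B-1), it suffices that $e_j$ and the $w_k$, $k\in S_j$, be linearly independent. They are independent at $C=I$ and $B=I+e_je_i'$, where $i$ is a parent but not a child of $j$. Hence they are independent generically.

Take a factorization of size at most $s(B,C)$, so that $\tilde{\mathcal T}=\mathcal T$ by Lemma 1. Put $\Gamma=B\tilde B^{-1}$. Then $\tilde C=\Gamma'C\Gamma$ and $\tilde w_i=B'C\Gamma e_i$. Let $I_i$ be the support of $\Gamma e_i$.

For $j\in\tilde F_i$ we have $e_j\circ\tilde w_i\in\mathcal T$, so (B-1) gives $I_i\subseteq S_j$. Equivalently, $\tilde F_i\subseteq F_k$ for all $k\in I_i$. Also $\tilde b_i\tilde b_i'\in\mathcal T$, so $|\tilde F_i|\ge2$.

As $\Gamma$ is invertible, there is a permutation $\sigma$ with $\sigma(i)\in I_i$. Rescale the rows of $\tilde B$ so that $\Gamma_{\sigma(i)i}=1$. The algebraically independent entries of $B=\Gamma\tilde B$ lie in the field generated by the nonzero entries of $\tilde B$ and the remaining nonzero entries of $\Gamma$. Therefore
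$$\sum_i|F_{\sigma(i)}|\le\sum_i\big(|\tilde F_i|+|I_i|-1\big).$$

If $|I_i|=1$, the $i$-th term on the right is at most $|F_{\sigma(i)}|$. If $|I_i|\ge2$, then $\tilde F_i$ lies in the intersection of $F_{\sigma(i)}$ with another family, and $I_i$ lies in the intersection of two sets $S_j$. By Condition 1(c), the term is then strictly less than $|F_{\sigma(i)}|$. Hence every $I_i$ is a singleton, and $\Gamma$ is a scaled permutation matrix. □

**Proof of Lemma 4.** Take $C=I$ and $B=I+e_jf'$, where $f$ is the indicator vector of $\Pi$. Suppose $\Phi(Y,H)=0$. Deleting row and column $j$ gives
$$Y^-+(Y^-)'+H^-+f\circ z=0.$$
Here $Y^-$ and $H^-$ are the remaining submatrices, and $z$ is $Y_j+He_j$ without its $j$-th entry. The two summands of $z$ are supported on the disjoint sets $\Pi$ and $N$.

At a pair $\{i,i'\}$ with no edge, the equation reads $f_iz_{i'}+z_if_{i'}=0$. Inside $\Pi$ this says $z_i=-z_{i'}$. The triangle and connectedness give $z=0$ on $\Pi$, and the last hypothesis then gives $z=0$ on $N$. So both summands of $z$ vanish.

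Each pair carries at most one edge and $H$ has zero diagonal, so $Y^-=H^-=0$. Thus $H=0$ and $Y=ae_j'$ for some vector $a$. Finally, $e_j\circ B'a=0$ forces $a=0$. □

**Proof of Lemma 5.** Give $V$ generic weights, put $B_{tt}=C_{tt}=1$, and give weight zero to the edges at $t$. The equation $\Phi(Y,H)=0$ splits into three parts: the equation for $V$, the equation $2Y_{tt}=0$, and
$$\sum_{k\in P}Y_{kt}w_k+\sum_{l\in N}H_{lt}b_l+\sum_{i\in F}Y_{ti}e_i=0\quad\text{in }\mathbb R^V.$$
It remains to show that these $|P|+|N|+|F|$ vectors are independent at one choice of weights on $V$. Take
$$C=I+\tfrac12\sum_{k\in P\cap N}e_k\circ e_{\mu(k)},\qquad B=I+\sum_{k\in Q\cap F}e_ke_{\nu(k)}'.$$

The vectors $Ce_k$, $k\in P$, and $e_l$, $l\in N$, form a basis of $\mathbb R^Q$. So the $w_k$ and $b_l$ above span the same space as the $b_k$, $k\in Q$. Together with the $e_i$, $i\in F$, they span the coordinate subspace on $Q\cup F\cup\nu(Q\cap F)$. Its dimension is $|Q|+|F|=|P|+|N|+|F|$. □

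**Proof of Lemma 6.** We have $g^2\le(1-\varepsilon)g/2$. By Chernoff bounds, with high probability each intersection in Condition 1(c) has at most $(1-\varepsilon/2)ng/2$ elements, and each family has at least $(1-\varepsilon/2)ng$. Condition 1(b) fails with probability at most $ne^{-(n-1)g/2}$. It remains to prove part (a), for which we fix $j$.

Call a pair of vertices *ordinary* if its edges have the law in Assumption 1. Call it *restricted* if they have that law conditioned on there being at most one edge. In either case:

- each specified edge has probability at least $cg$;
- the line has probability at most $q$;
- the pair has no edge with probability at least $c$;
- learning that the line is absent does not lower the probability of an arrow.

*Adding a vertex.* Let $V\ni j$ have $m$ vertices, with independent pairs that are each ordinary or restricted. Join $t$ to $V$ by independent ordinary pairs, and reveal $P$, $N$ and $F$. By Hoeffding's inequality,
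$$|P|+|N|+|F|\le(1-\varepsilon/2)m$$
except with probability $\kappa e^{-cm}$.

On this event, construct $\mu$ and then $\nu$ greedily. Each vertex to be matched inspects unused targets until it finds the required edge. At least $m-|P|-|N|-|F|\ge\varepsilon m/2$ targets are always available.

No pair is inspected twice for the same map. A pair inspected for $\nu$ was either not inspected for $\mu$ or was found to have no line, since both ends of a chosen line lie in $Q$. Each search therefore fails with conditional probability at most $e^{-cgm}$.

There are at most $2|P\cap N|+|(P\cup N)\cap F|$ searches, and this bound has mean at most $\kappa(g+g^2m)$. After adjusting constants, the maps in Lemma 5 fail to exist with probability at most $\beta_m=\kappa e^{-cm}+\kappa ge^{-cgm}$. Uniformly in $g$,
$$\sum_{m\ge L/g}\beta_m\le\kappa e^{-cL}. \tag{B-2}$$

*Starting the induction.* Order the vertices with $j$ first, and put $m_0=\lceil L/g\rceil$ for a constant $L$. Let $\mathcal E$ be the event that every pair among the first $m_0$ vertices carries at most one edge. A pair violates this with probability at most $\min(\kappa g^2,1-c)$. Hence $\Pr(\mathcal E)\ge e^{-\kappa(L+1)^2}$. Given $\mathcal E$, these pairs are independent and restricted.

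Given $\mathcal E$, the hypotheses of Lemma 4 hold for the first $m_0$ vertices with probability tending to one as $L\to\infty$, uniformly in $g$. Indeed, $|\Pi|\ge cL$ and $|N|\le L^2$ with probability tending to one. The pairs in $\Pi$ with no edge form an Erdős–Rényi graph of density at least $c$, which is connected and contains a triangle with probability tending to one. The condition on $N$ then fails with probability at most $L^2(1-c)^{cL}$.

Fix $L$ so large that this failure probability and (B-2) are each at most $1/4$. By Lemmas 4 and 5, any fixed set of at least $m_0$ vertices containing $j$ is $j$-regular with probability at least
$$\alpha:=\tfrac12e^{-\kappa(L+1)^2}.$$

*Repeating the start.* Put $m_1=\lceil L_1\log n/g\rceil$, with $L_1$ a constant so large that $\sum_{m\ge m_1}\beta_m\le n^{-3}$. Fix $R=\lceil2\alpha^{-1}\log n\rceil$ sets of size $m_1$ that contain $j$ and are otherwise disjoint. This is possible because $Rm_1=O(\log^2n/g)=o(n)$.

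These sets involve disjoint pairs, so their regularity events are independent. At least one set is $j$-regular, except with probability $n^{-2}$.

For each of the $R$ sets, fix in advance an order in which to add the other vertices. Under the original law, the maps of Lemma 5 exist at every addition in all these orders, except with probability $Rn^{-3}$. So $\mathcal V$ is $j$-regular except with probability $n^{-2}+Rn^{-3}$. A union bound over $j$ completes the proof. □

**Proof of Lemma 7.** Call $k$ *rigid* if $Y_k$ is a multiple of $b_k$. A vertex without parents is always rigid. If all vertices are rigid, then $Y=DB$ and $xx'=H+DC+CD\in\mathcal C$, which is (i). Note also that any two vertices in the support of $v$ are joined by a route.

*Step 1: vertices with two neighbours are rigid.* For a free line $k-l$, property (F) gives the identity
$$vv'=C_{kl}(Y_kb_l'+b_kY_l')+H_{kl}b_kb_l'\quad\text{on }F_k\times F_l.$$
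If $v$ vanishes on $F_l$, multiplying on the left by vectors orthogonal to $b_k$ shows that $k$ is rigid.

Suppose that $k-l$ and $k-l'$ are free, and that $v$ is nonzero at $i\in F_l$ and at $i'\in F_{l'}$. Close the walk $i\to l-k-l'\leftarrow i'$ with a route. A route contains at most one line, so one of the two free lines is used exactly once. The closed walk has length at most seven, a contradiction. Hence two free lines at $k$ make $k$ rigid.

By Condition 2(a), a vertex with at least four neighbours has two free lines. By Condition 2(b), all lines at a vertex with fewer than four neighbours are free. So a non-rigid vertex has at most one neighbour.

*Step 2: local equations.* Fix a non-rigid $k$. It carries a neighbour defect. By Condition 2(b), every closed walk of length at most seven that passes within distance three of $k$ uses each edge an even number of times.

The routes $(m,m)$ contribute to $\Phi$ the matrix
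$$E_m=b_m\circ z_m,\qquad z_m=C_{mm}Y_m+\tfrac12H_{mm}b_m.$$
The vertex $m$ is rigid exactly when $z_m$ is a multiple of $b_m$.

Let $m$ be within distance two of $k$. By parity, $(m,m)$ is the only route between distinct elements of $F_m$, and a route from $i\in F_k$ to itself contains no line. Thus
$$(E_m)_{ii'}=v_iv_{i'}\quad(i\ne i'\in F_m),\qquad\quad v_i^2=\sum_{m\in S_i}(E_m)_{ii}\quad(i\in F_k). \tag{B-3}$$

Suppose that $v$ has at most one nonzero entry on $F_m$. Then $E_m=0$ in each of the following cases.

- If $|F_m|\ge3$, the ratios $(z_m)_i/B_{mi}$, $i\in F_m$, sum to zero in pairs, so they all vanish.
- If $|F_m|=2$ and $m\ne k$, Condition 2(c) gives $m$ at least four neighbours. So $m$ is rigid, and $E_m$ is a multiple of $b_mb_m'$ with a zero entry in $F_m\times F_m$.

*Step 3: $v$ has at least two nonzero entries on $F_k$.* Suppose not. Since $E_k\ne0$, Step 2 gives $|F_k|=2$. Then $k$ carries both defects, so by Condition 2(c) every other vertex within distance two is rigid and has parents.

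Choose $i\in F_k$ with $v_i=0$. For $m\in S_i\setminus\{k\}$, the matrix $E_m$ is a multiple of $b_mb_m'$, and (B-3) makes it zero. By (B-3) again, row $i$ of $E_k$ vanishes. This forces $z_k=0$, a contradiction.

*Step 4: the remaining case.* Let $i\in F_k$ and $m\in S_i\setminus\{k\}$. We claim that $v$ vanishes on $F_m\setminus\{i\}$.

Otherwise, take $i'\in F_k\setminus\{i\}$ and $i''\in F_m\setminus\{i\}$ in the support of $v$. Follow $(k,k)$ from $i'$ to $i$, then $(m,m)$ from $i$ to $i''$, then a route back to $i'$. By parity, the last route contains an arrow into $k$ and an arrow into $m$. It therefore contains the line $k-m$, which the closed walk uses only once. This contradiction proves the claim.

By Step 2, $E_m=0$ unless $m$ has no parents, in which case $m=i$. By Condition 2(c), at most one parent $u$ of $k$ has no parents. So (B-3) shows that $E_k=vv'$ on $F_k\times F_k$, except possibly at the entry $(u,u)$.

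If there were no such $u$, then $b_k\circ z_k$ would have rank one and $k$ would be rigid. So $u$ exists. The same rank argument on $F_k\setminus\{u\}$ shows that $Y_k$ is a multiple of $b_k$ plus $\beta b_u$, with $\beta\ne0$.

The pair $(u,k)$ is not exchangeable, so $k$ has a neighbour $l\ne u$, and this is its only neighbour. By Condition 2(c), $k$ and $l$ each have at least four parents. Any other non-rigid vertex would carry a neighbour defect and, by Step 3, lie within distance five of $k$. Condition 2(c) excludes this.

Hence $Y=(D+\beta e_ke_u')B$ for a diagonal $D$, and
$$xx'=H+DC+CD+\beta\,e_u\circ Ce_k.$$
By Condition 2(b), none of $u,k,l$ lies on a short cycle, so $u$ is not a neighbour of $k$ or $l$. The $(u,k)$ and $(u,l)$ entries of $xx'$ are therefore nonzero, while row $k$ vanishes outside $\{u,k,l\}$. This is (ii). □

**Proof of Lemma 8.** Necessity was shown in Section 2.2. Assume that no pair is exchangeable, and let $(B,C)$ be generic. Lemma 7 with $v=0$ shows that (A-1) is the whole kernel of $\Phi$ on $\mathcal B\times\mathcal C$. So $\dim\mathcal T=s(B,C)$.

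Take a factorization of size at most $s(B,C)$. By Lemma 1, $\tilde{\mathcal T}=\mathcal T$. Put $G=\tilde BB^{-1}$, let $X_i$ be the support of its $i$-th row, and let $r_i=|X_i|$. Since $\tilde b_i\tilde b_i'\in\mathcal T$, Lemma 7 applies to $X_i$. By Condition 2(a), $X_i$ is a singleton, a line, a triangle of lines or a triple of type (ii).

Choose a permutation $\sigma$ with $\sigma(i)\in X_i$, and rescale so that $G_{i\sigma(i)}=1$. We have $C=G'\tilde CG$, and the free entries of $C$ are algebraically independent. So $C$ has at most $\sum_i(r_i-1)$ more lines than $\tilde C$. Combined with the bound on size, this gives
$$\sum_i\Delta_i\le0,\qquad \Delta_i=|\tilde F_i|-|F_{\sigma(i)}|-(r_i-1). \tag{B-4}$$

The set $\tilde F_i$ contains every vertex that lies in exactly one $F_k$ with $k\in X_i$. There are four cases.

- If $X_i$ is a singleton, then $\Delta_i=0$.
- If $X_i=\{\sigma(i),k\}$ is a free line, the two families are disjoint, and $\Delta_i=|F_k|-1\ge0$.
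- If $X_i$ is a non-free line or a triangle, its families have at least five elements by Condition 2(b). Any two share at most one element by Condition 2(a). So $\Delta_i\ge(r_i-1)(4-r_i)>0$.
- If $X_i$ is of type (ii), then $|\tilde F_i|\ge|F_k|+|F_l|-1$, and $\Delta_i\ge2$.

By (B-4), every $\Delta_i$ is zero. Put $Z=\{\sigma(i):r_i>1\}$. For $l=\sigma(i)\in Z$, the set $X_i$ is a free line $\{l,\pi(l)\}$, where $\pi(l)$ has no parents. No row of $G$ has support $\{l\}$ with $l\in Z$.

Let $l\in Z$, and let $l'\ne\pi(l)$ be a neighbour of $l$. At least one exists, because $(\pi(l),l)$ is not exchangeable. Since $C_{ll'}\ne0$, there are $i,i'$ with $\tilde C_{ii'}\ne0$, $l\in X_i$ and $l'\in X_{i'}$. Then
$$(\tilde b_i+t\tilde b_{i'})(\tilde b_i+t\tilde b_{i'})'\in\mathcal T\quad\text{for every }t,$$
so Lemma 7 applies to $X_i\cup X_{i'}$.

This set contains $X_i$, which is a free line with a parentless end. Neither a larger clique of lines nor a triple of type (ii) contains such a line. Hence $X_i=\{l,l'\}$. As $l'\ne\pi(l)$, we must have $\sigma(i)=l'$. Thus $l'\in Z$ and $\pi(l')=l$.

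It follows that $\pi(Z)\supseteq Z$, so $\pi$ permutes $Z$. Every $l\in Z$ therefore has no parents and exactly two neighbours. The adjacent vertices $l$ and $\pi(l)$ would carry four defects, contrary to Condition 2(c). So $Z$ is empty, and $G$ is a scaled permutation matrix. □

**Proof of Lemma 9.** (a) A connected graph with two cycles has more edges than vertices. The expected number of such subgraphs with at most 20 edges is $O(d^{20}/n)=o(1)$.

(b) Here $\log n\le d\le\kappa\log^3n$ for large $n$, and $e^{-ng}+e^{-nq}\le2n^{-c}$.

Fix a subgraph of bounded size. To bound the probability of specified defects at its vertices, count only edges to vertices outside it. The resulting events are independent of each other and of the subgraph. Their probabilities are $O(d^3e^{-ng})$ for a parent defect and $O(d^3e^{-nq})$ for a neighbour defect.

A violation of Condition 2(b) gives a bounded connected subgraph with one cycle and a defect. The expected number of these is $d^{O(1)}n^{-c}=o(1)$. A violation of Condition 2(c) gives a bounded tree with three defects, including both types. The expected number of these is at most
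$$n\,d^{O(1)}e^{-d}(e^{-ng}+e^{-nq})=o(1). \tag{B-5}$$

The expected number of exchangeable pairs is
$$n(n-1)(g+q-gq)(1-g)^{n-1}(1-q)^{n-2}=(1+o(1))\,nde^{-d}\to e^{-x}.$$
This settles the case $x=\infty$.

For finite $x$, tuples of vertex-disjoint pairs contribute $e^{-rx}+o(1)$ to the $r$-th factorial moment. Split any other tuple into connected clusters. A cluster with two distinct pairs carries at least three defects, including both types, so it contributes a factor $o(1)$ as in (B-5). A cluster consisting of one pair contributes $O(1)$. The factorial moments therefore converge to those of the Poisson law.

(c) Let $W$ be the count. Since $d\le2\log n$ eventually,
$$\mathsf EW=n(n-1)g(1-g)^{n-1}(1-q)^{n-1}\sim n^2ge^{-d}\ge c\,nde^{-d}.$$
The quantity $nde^{-d}$ is at least $\sqrt n$ when $1\le d\le\frac12\log n$, and at least $e^{-x_n}/2$ otherwise. So $\mathsf EW\to\infty$.

For two vertex-disjoint arrows, the joint probability of being counted is the product of the two probabilities divided by $1-q$. Pairs of arrows with a common tail or a common head contribute
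$$O\big(nge^{-nq}+nge^{-ng}\big)\,\mathsf EW=O(\mathsf EW)$$
to the second moment, because $g/q$ is bounded. The head of one counted arrow cannot be the tail of another. Hence $\operatorname{Var}W=o((\mathsf EW)^2)$, and Chebyshev's inequality applies. □

**Proof of Lemma 10.** By Condition 2(a), there are at most two paths of length at most six from $z$ to $z'$. There is also at most one cycle of length at most six within distance three of each of them. So $|\Omega(z,z')|\le2+10+12$.

(a) A walk of length at most three that repeats a vertex has endpoints at distance at most one. So both routes are paths. Follow them backwards from $i$, and let $w$ be the last vertex up to which they agree.

If the paths meet again, $w$ lies on a cycle of length at most six within distance three of $z$. Otherwise, $w$ lies on a path of length at most six from $z$ to $z'$. In both cases $w\in\Omega(z,z')$, so the routes share their last two edges.

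In the direction of travel, these edges are a forward arrow and a line, a line and a backward arrow, or a forward and a backward arrow. In each case they determine $(k,l)$.

(b) The vertices $i$ and $i'$ differ from $k$ and $l$. They also differ from each other, since otherwise $k\leftarrow i\to l$ would be a path.

Suppose that $(k',l')$ is a route from $i$ to $i'$ with $k'\ne k$. Followed by $i'\to l$, it gives a walk from $i$ to $l$ that avoids the arrow $i\to k$. This walk contains a path from $i$ to $l$ of length at most four. Adding the arrow $i\to k$ puts $i$ on a cycle through $k$, or on a path from $k$ to $l$, of length at most five. This contradicts $i\notin\Omega(k,l)$. So $k'=k$, and by symmetry $l'=l$. □
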